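\documentclass[11pt,a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{setspace}

\newtheorem{obs}{Observation}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\begin{document}

\title{From Link Counts to Social Optimum: Adaptive Pricing on Arbitrary Networks with Heterogeneous Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
\begin{quote}
{\small A planner knows the costs and sizes of finitely many groups of road users, but sees only total traffic and must charge all users of a route alike. Fujishima (2025) proposed an adaptive toll for this problem and showed that it makes a targeted social optimum globally stable under replicator dynamics with two groups, two independent paths and linear costs. We give a link-based version of this toll that works for any number of groups, any network, and any group-specific link costs that are continuously differentiable, nondecreasing and convex. Every equilibrium is socially optimal, and every interior replicator trajectory approaches the set of optima with a finite cumulative welfare loss. Neither concavity of welfare nor a potential function is needed, and the class contains a game in which every fixed toll fails. A second toll gives the same guarantees for arbitrary continuously differentiable costs that depend on the aggregate state. Finally, for one origin--destination pair and groups that differ only in their value of time, we find the exact scope of the original toll. It works on parallel networks with smooth, strictly increasing convex costs, and on every other network it fails for some linear costs.}
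\end{quote}
\clearpage
\onehalfspacing

\section{Introduction}
This paper asks how a planner can lead heterogeneous road users to a social optimum when only total traffic is observed. The externality that a driver imposes depends on who else is on the road, so the planner cannot measure it. Nor would measuring it be enough. With heterogeneous users, welfare is not concave, and charging the current externality turns every critical point of welfare into an equilibrium.

\citet{sandholm2002, sandholm2005} showed that these difficulties are absent when congestion affects all users equally and the total cost is convex. Charging the current externality then produces a potential game, and evolutionary dynamics climb to the optimum. \citet{fujishima2025} considered groups that differ in their value of time (VOT). His planner knows the VOTs and the group sizes and computes an optimum. The planner then charges the externality that would arise if each path carried its observed flow with the mix of groups that it has at the optimum. His main result (Observation 4 of that paper) is that this toll makes the targeted optimum globally stable under replicator dynamics when there are two groups, two independent paths and the cost function $c(y)=y$.

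We remove the restrictions on the number of groups, the network and the linearity of costs, and we also drop the assumption that the groups' costs are proportional to one another. The only change to the toll is that the optimal mix of groups is recorded for each \emph{link} instead of each path. On parallel networks, including the one with two independent paths, this change has no effect on incentives.

Our main result, Observation \ref{obs:main}, assumes only that each group's cost on each link is continuously differentiable, nondecreasing and convex. Under the link-based toll, every Nash equilibrium is socially optimal and every interior replicator trajectory approaches the set of optima. The welfare loss, integrated over the infinite horizon, is at most the relative entropy of the target with respect to the initial state. If the optimum is unique, it is globally stable. In the VOT model with strictly increasing costs, each interior trajectory converges to a single optimum even when there are many. Beyond replicator dynamics, the cumulative welfare loss of any sequence of play is at most the sum of the groups' regrets. Observation \ref{obs:general} obtains the welfare guarantees, with a different toll, for all continuously differentiable costs that depend on the aggregate state.

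The passage from paths to links is necessary. Consider one origin--destination pair and groups with distinct VOTs. Observation \ref{obs:path} shows that on a parallel network the original toll makes the target globally stable for any number of groups and paths and any continuously differentiable, strictly increasing convex costs. On every other network it fails for some linear costs and at most three groups.

The positive results rest on one identity. The amount that the population would save by switching to the target, with costs and tolls held at their current levels, equals the current welfare loss plus a remainder. The remainder depends on the aggregate state alone. An anonymous toll can therefore make it nonnegative, and the global optimality of the target then does the work that is usually done by concavity.

The closest earlier results, apart from Fujishima's, concern fixed tolls. In the VOT model, fixed anonymous tolls support efficient flows as equilibria \citep{cole2003, fleischer2004, yang2004, engelson2006}, and \citet{tan2015} study pricing under day-to-day adjustment. Under a fixed toll, dividing each group's cost by its VOT gives a game with a convex potential. Thus the mere existence of a stabilizing anonymous toll in the VOT model is not new, and what we add there is the analysis of the adaptive toll. With general group-specific costs the rescaling is unavailable. Such games usually have no potential \citep{farokhi2013}, may have several equilibria \citep{milchtaich2005}, and need not be globally stable under learning \citep{cianfanelli2023}. Example \ref{exa:fixed} gives a game of this kind in which every fixed toll fails and ours succeeds.

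\citet[Theorem 1]{lazar2021} show that, with affine latencies and several vehicle types, fixed type-specific tolls make every equilibrium optimal although the social cost is not convex. The idea of comparing an equilibrium directly with a global optimum is present there. We use that comparison for nonlinear costs, anonymous flow-dependent tolls and out-of-equilibrium play. \citet{morimoto2016} also control multipopulation replicator dynamics through aggregate observations, using subsidies to stabilize a target aggregate output.

Several of our tools are standard. Relative entropy is the classical Lyapunov function for replicator dynamics \citep{hofbauer1998}, and the inequality that we establish is global neutral stability in the sense of \citet{hofbauer2009}. The step from such an inequality to a regret bound is as in \citet{roughgarden2015}. The toll of Observation \ref{obs:general} uses the averaged gradient of \citet{aumann1974}.

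Section 2 describes the game and the Pigouvian benchmarks. Section 3 constructs the tolls and states the results. Section 4 concludes, and the longer proofs are in the Appendix.

\section{Congestion Game with Group-Specific Costs}
Write $[N]=\{1,\dots,N\}$. There are $R$ groups, with masses $m_r>0$ that sum to one, and there are $L$ links and $K$ paths. Let $\delta_{jk}=1$ if link $j$ lies on path $k$, and $\delta_{jk}=0$ otherwise. Group $r$ chooses from a nonempty set $\mathcal K_r\subseteq[K]$ of paths, so origins and destinations may differ across groups. Until Section \ref{sec:path}, a path can be any set of links.

Let $z_{rk}$ be the mass of group $r$ on path $k$. The set of \emph{population states} is $Z=\prod_r Z_r$, where
\[
Z_r=\Big\{z_r\in\mathbb R_+^K:\ \sum_k z_{rk}=m_r,\ z_{rk}=0\text{ for }k\notin\mathcal K_r\Big\}.
\]
A state is \emph{interior} if $z_{rk}>0$ whenever $k\in \mathcal K_r$. The \emph{aggregate state} is $x=x(z)=\sum_r z_r$, and $X$ denotes the compact convex set of aggregate states. The flow of group $r$ on link $j$ and the total flow on that link are
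\[
u_{rj}=\sum_k\delta_{jk}z_{rk},\qquad y_j=\sum_r u_{rj}=\sum_k\delta_{jk}x_k .
\]
Group $r$ has a continuously differentiable cost function $c_{rj}$ on link $j$, and its cost of path $k$ is
\begin{equation}\label{eq:cost}
C_{rk}(x)=\sum_j\delta_{jk}c_{rj}(y_j).
\end{equation}
The \emph{VOT model} is the case $c_{rj}=\theta_rc_j$ with $\theta_r>0$. In examples we allow the total mass to differ from one. This is only a change in the unit of flow.

An \emph{aggregate-based toll} is a continuous map $\sigma:X\to\mathbb R^K$. It changes the cost vector of group $r$ to $C_r^\sigma(x)=C_r(x)+\sigma(x)$. A state $z$ is a \emph{Nash equilibrium} under $\sigma$ if $(\zeta-z_r)\cdot C^\sigma_r(x(z))\ge0$ for all $r$ and all $\zeta\in Z_r$. The \emph{replicator dynamics} are
\begin{equation}\label{eq:rep}
\dot z_{rk}=z_{rk}\Big(\frac1{m_r}z_r\cdot C^\sigma_r(x)-C^\sigma_{rk}(x)\Big).
\end{equation}
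Our statements apply to every solution of \eqref{eq:rep}. Growth rates are bounded, so the support of a solution never changes. As usual, we therefore call a state \emph{globally stable} if it is Lyapunov stable and every interior trajectory converges to it.

\subsection{Social welfare}
Tolls are transfers, and social welfare is
\[
SW(z)=-\sum_r z_r\cdot C_r(x(z)).
\]
A \emph{social optimum} is a global maximizer of $SW$ on $Z$. Even in the VOT model with linear costs, $SW$ is in general not concave \citep[Observation 1]{fujishima2025}.

\subsection{Pigouvian policies}
The marginal external cost of path $k$ is
\begin{equation}\label{eq:pigou}
p_k(z)=\sum_j\delta_{jk}\sum_r u_{rj}c_{rj}'(y_j).
\end{equation}
The planner cannot charge $p(z)$ at the current state, because $u_{rj}$ is not observed. The planner can charge its value at an optimum, or any other fixed toll. Outside the VOT model this is not enough.

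\begin{exa}[Every fixed toll fails]\normalfont\label{exa:fixed}
There are three links, indexed modulo 3. For each $i$ there are two groups, $A_i$ and $B_i$, of mass one. Both choose between the paths $S_i=\{i\}$ and $T_i=\{i+1,i+2\}$. Group $A_i$ has cost $2(\max\{y-3,0\})^2$ on link $i$ and cost $\frac12$ on each other link. Group $B_i$ has cost $1$ on link $i$ and cost $0$ on the others. All costs are continuously differentiable, nondecreasing and convex. The unique optimum puts each $A_i$ on $S_i$ and each $B_i$ on $T_i$. It has flow $3$ on each link and total cost zero.

Fix any constant path tolls, and let $\pi_i$ be the toll on $T_i$ minus the toll on $S_i$. If $\pi_i\ge1$ for some $i$, the mass of $B_i$ on $S_i$ never falls, so no interior trajectory converges to the optimum. If $\pi_i<1$ for all $i$, consider the state in which $A_i$ and $B_i$ both use $T_i$ for each $i$. Each link has flow $4$. Group $A_i$ strictly prefers $T_i$ because $1+\pi_i<2$, and so does $B_i$ because $\pi_i<1$. This state is a strict equilibrium, so it attracts all nearby trajectories, and its total cost is $3$.
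\end{exa}

\section{Aggregate-based congestion pricing}
The planner chooses a target $z^*\in Z$, with associated flows $x^*$, $u^*$ and $y^*$. Define
\begin{equation}\label{eq:gamma}
H(x)=\sum_r z_r^*\cdot C_r(x),\qquad
\Gamma^\sigma(x)=\sigma(x)\cdot(x-x^*)-\big(H(x)-H(x^*)\big).
\end{equation}
Thus $H(x)$ is the total cost of the target assignment when congestion is evaluated at $x$. The planner can compute both functions without observing $z$. The next two observations use only that each $C_{rk}$ is a continuous function of $x$.

\begin{obs}\label{obs:identity}
For every aggregate-based toll $\sigma$ and every $z\in Z$, with $x=x(z)$,
\begin{equation}\label{eq:identity}
\sum_r(z_r-z_r^*)\cdot C_r^\sigma(x)=SW(z^*)-SW(z)+\Gamma^\sigma(x).
\end{equation}
\end{obs}
\begin{proof}
All groups pay the same toll, so the left side equals $-SW(z)-H(x)+\sigma(x)\cdot(x-x^*)$. Now use $H(x^*)=-SW(z^*)$.
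\end{proof}

Our Lyapunov function is the unweighted relative entropy
\[
V(z)=\sum_{(r,k):\,z^*_{rk}>0}z_{rk}^*\ln\frac{z^*_{rk}}{z_{rk}}.
\]
To cover other learning processes, define the \emph{regret} of group $r$ along a sequence of states $z^1,\dots,z^T$ by
\[
\mathrm{Reg}_r=\max_{\zeta\in Z_r}\sum_{n=1}^T(z_r^n-\zeta)\cdot C_r^\sigma(x(z^n)).
\]

\begin{obs}\label{obs:criterion}
Suppose that $z^*$ is a social optimum and that $\Gamma^\sigma\ge0$ on $X$. Let $Z^\sigma$ be the set of social optima $z$ with $\Gamma^\sigma(x(z))=0$. Then the following hold under $\sigma$.
\begin{enumerate}
\item[(i)] The target is a Nash equilibrium, and every Nash equilibrium lies in $Z^\sigma$.
\item[(ii)] The target is Lyapunov stable under replicator dynamics. Every interior trajectory converges to the set $Z^\sigma$ and satisfies
\begin{equation}\label{eq:loss}
\int_0^\infty\big(SW(z^*)-SW(z(t))\big)\,dt\le V(z(0)).
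\end{equation}
\item[(iii)] Every sequence of states satisfies
\begin{equation}\label{eq:regret}
\sum_{n=1}^T\big(SW(z^*)-SW(z^n)\big)\le\sum_r\mathrm{Reg}_r .
\end{equation}
\end{enumerate}
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

If each group starts evenly spread over its paths, the bound in \eqref{eq:loss} is at most $\ln K$, whatever the costs and the number of groups. By \eqref{eq:regret}, average welfare converges to its maximum whenever each group has regret $o(T)$. The groups may follow different learning rules.

\subsection{Many populations and an arbitrary network}
Let $\hat\psi_{rj}=u^*_{rj}/y^*_j$ be the share of group $r$ on link $j$ at the target. If $y_j^*=0$, let $(\hat\psi_{rj})_r$ be any probability vector. The \emph{link-based toll} is
\begin{equation}\label{eq:linktoll}
\hat\tau_k(x)=\sum_j\delta_{jk}\,y_j\,\bar c_j'(y_j),\qquad\text{where }\ \bar c_j=\sum_r\hat\psi_{rj}c_{rj}.
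\end{equation}
This is \eqref{eq:pigou} with the unobserved flow $u_{rj}$ replaced by the estimate $\hat\psi_{rj}y_j$. The charge on a link depends only on the traffic count of that link. Let $Z^*$ be the set of social optima whose link flows equal $y^*$. The following is our main result.

\begin{obs}\label{obs:main}
Let the network and the number of groups be arbitrary. Suppose that every $c_{rj}$ is continuously differentiable, nondecreasing and convex, and that $z^*$ is a social optimum. Then the following hold under $\hat\tau$.
\begin{enumerate}
\item[(a)] Every Nash equilibrium is a social optimum, and $z^*$ is a Nash equilibrium that is Lyapunov stable under replicator dynamics. Every interior trajectory converges to the set of social optima, and \eqref{eq:loss} and \eqref{eq:regret} hold. In particular, if the optimum is unique, it is globally stable.
\item[(b)] If every $c_{rj}$ is strictly increasing, every interior trajectory converges to the set $Z^*$. In particular, $y(t)\to y^*$.
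\item[(c)] In the VOT model with strictly increasing $c_j$, the set of Nash equilibria is $Z^*$, and each of its points is Lyapunov stable. Every interior trajectory converges to a single point of $Z^*$, and $\hat\tau(x(t))-p(z(t))\to0$.
\end{enumerate}
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

In Example \ref{exa:fixed} the optimum is unique, so $\hat\tau$ makes it globally stable. In general $Z^*$ need not be a single point, since a group can produce the same link flows with different path flows.

\begin{rem}\normalfont
The proofs of $\Gamma^{\hat\tau}\ge0$ and of \eqref{eq:regret} do not use the optimality of $z^*$. A planner who finds only an approximate optimum can use it as the target. Under no-regret learning, long-run average welfare is then at least the welfare of that target.
\end{rem}

\subsection{Costs that are neither convex nor additive}
We now drop \eqref{eq:cost} and let each $C_{rk}$ be any continuously differentiable function on a neighborhood of $X$. This allows interactions between links as well as positive externalities. For $\kappa>0$, define
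\begin{equation}\label{eq:avg}
\bar\tau(x)=\int_0^1\nabla H\big(x^*+s(x-x^*)\big)\,ds+\kappa(x-x^*).
\end{equation}
At $x^*$ this toll equals $\nabla H(x^*)$, the vector of marginal external costs at the target. Its entries may be negative.

\begin{obs}\label{obs:general}
Suppose that every $C_{rk}$ is continuously differentiable and that $z^*$ is a social optimum. For every $\kappa>0$, conclusions (i)--(iii) of Observation \ref{obs:criterion} hold under $\bar\tau$, and $Z^{\bar\tau}$ is the set of social optima with aggregate state $x^*$.
\end{obs}
\begin{proof}
The inner product of the integral in \eqref{eq:avg} with $x-x^*$ is $H(x)-H(x^*)$. Hence $\Gamma^{\bar\tau}(x)=\kappa\|x-x^*\|^2$.
\end{proof}

\subsection{Networks on which the path-based toll works}\label{sec:path}
We return to the setting of \citet{fujishima2025}. The network is a finite directed graph $G$ with two distinguished nodes, Home and Work, and every group may use every simple path from Home to Work. Costs follow the VOT model with distinct $\theta_r$.

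Let $\psi_{rk}=z^*_{rk}/x^*_k$. If $x_k^*=0$, let $(\psi_{rk})_r$ be any probability vector. Fujishima's \emph{path-based toll} is \eqref{eq:pigou} with $z_{rk}$ replaced by $\psi_{rk}x_k$. In terms of the mean VOTs $D_k=\sum_r\theta_r\psi_{rk}$, it is
\begin{equation}\label{eq:pathtoll}
\tau_k(x)=\sum_j\delta_{jk}\,c_j'(y_j)\sum_\ell\delta_{j\ell}D_\ell x_\ell .
\end{equation}
Call $G$ \emph{parallel} if each link lies either on at most one path or on all paths.

\begin{obs}\label{obs:path}
In the setting of this subsection, the following hold.
\begin{enumerate}
\item[(a)] Suppose that $G$ is parallel and that every $c_j$ is continuously differentiable, strictly increasing and convex. For any number of groups and paths, the targeted social optimum is the unique Nash equilibrium under $\tau$ and is globally stable.
\item[(b)] Suppose that $G$ is not parallel. There are linear costs $c_j(y)=a_jy$, with $a_j>0$, and at most three groups with the following property. For every targeted social optimum $z^*$ and every choice of shares on its unused paths, there is a nonempty open set of interior initial states from which $SW(z(t))$ does not converge to $SW(z^*)$ under $\tau$.
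\end{enumerate}
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

Two mechanisms lie behind (b). In the first, a link is shared by a fast path and a slow path. If high-VOT users leave the fast path, the toll on the shared link falls, low-VOT users crowd onto it, and the high-VOT users do not return. In the second, users make two route choices in succession. The toll then depends on the correlation between the two choices, which replicator dynamics never correct. This happens already for two copies of Example 1 of \citet{fujishima2025} placed in series, with $c_j(y)=y$ on all four links.

\begin{rem}\normalfont
In case (a), the proof shows that $\sum_r(z_r-z_r^*)\cdot C^\tau_r(x)>0$ for every $z\ne z^*$. Thus $z^*$ is a Taylor evolutionarily stable state, and hence also a Cressman one \citep[see][for the definitions]{sandholm2010}. This answers the question in Remark 1 of \citet{fujishima2025}. The indefinite matrix computed in that paper does not rule out the Taylor property, because $z^*$ lies on the boundary of $Z$, where a first-order term is also present.
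\end{rem}

\section{Conclusion}
With smooth, nondecreasing convex link costs, a planner who knows the optimal mix of users on each link needs only link counts to make replicator dynamics and no-regret learning efficient in the long run. This holds on every network and for any finite number of groups. Recording the mix by path gives the same guarantee in the VOT model only on parallel networks.

As in \citet{fujishima2025}, the planner must know the costs and the group sizes in order to compute the target. We make no claim about other adjustment processes, such as best-response or pairwise-comparison dynamics. Whether the link-based toll is globally stabilizing under them is a natural next question.

\section*{Appendix}
\begin{proof}[Proof of Observation \ref{obs:criterion}]
Let $g(z)$ be the common value of the two sides of \eqref{eq:identity}. By the assumptions, $g$ is continuous and nonnegative, and its zero set is $Z^\sigma$.

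(i) For $z\in Z$ and $s\in(0,1]$, divide the inequality $g(z^*+s(z-z^*))\ge0$ by $s$ and let $s\to0$. This gives $\sum_r(z_r-z_r^*)\cdot C_r^\sigma(x^*)\ge0$. Varying one group at a time shows that $z^*$ is a Nash equilibrium. If $z$ is any Nash equilibrium, each term on the left of \eqref{eq:identity} is nonpositive, so $g(z)=0$.

(ii) Along a solution with $V(z(0))<\infty$, equation \eqref{eq:rep} and $\sum_kz^*_{rk}=m_r$ give
\[
\dot V=-\sum_{(r,k):\,z^*_{rk}>0}z^*_{rk}\frac{\dot z_{rk}}{z_{rk}}=-\sum_r(z_r-z_r^*)\cdot C^\sigma_r(x)=-g(z)\le 0.
\]
The function $V$ is continuous near $z^*$ and vanishes there, and $V(z)\ge\frac12\|z-z^*\|_1^2$ by Pinsker's inequality. Hence $z^*$ is Lyapunov stable. Integrating gives $\int_0^\infty g(z(t))\,dt\le V(z(0))$, which implies \eqref{eq:loss}. Since $\dot z$ is bounded and $Z$ is compact, $g(z(t))$ is uniformly continuous in $t$. Being nonnegative and integrable, it tends to zero. Thus every limit point lies in $Z^\sigma$.

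(iii) Sum \eqref{eq:identity} over $n$, use $\Gamma^\sigma\ge0$, and take $\zeta=z_r^*$ in the definition of regret.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:main}]
(a) We have $u^*_{rj}=\hat\psi_{rj}y_j^*$ on every link, so $H(x)=\sum_jy_j^*\bar c_j(y_j)$. Hence $\Gamma^{\hat\tau}(x)=\sum_j\gamma_j(y_j)$, where
\[
\gamma_j(y)=y\,\bar c_j'(y)(y-y_j^*)-y_j^*\big(\bar c_j(y)-\bar c_j(y_j^*)\big).
\]
The function $\bar c_j$ is convex, so $\bar c_j(y)-\bar c_j(y_j^*)\le\bar c_j'(y)(y-y_j^*)$. It is also nondecreasing. Therefore
\begin{equation}\label{eq:key}
\gamma_j(y)\ge\bar c_j'(y)(y-y_j^*)^2\ge0,
\end{equation}
and Observation \ref{obs:criterion} applies.

(b) Now $\bar c_j$ is strictly increasing and convex, so $\bar c'_j(y)>0$ for $y>0$. By \eqref{eq:key}, $\gamma_j(y)>0$ if $y>0$ and $y\ne y_j^*$. If $y_j^*>0$, then also $\gamma_j(0)=y_j^*(\bar c_j(y_j^*)-\bar c_j(0))>0$. Thus $\gamma_j$ vanishes exactly at $y_j^*$, and $Z^{\hat\tau}=Z^*$.

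(c) Let $w_j(z)=\sum_r\theta_ru_{rj}$. We first show that
\begin{equation}\label{eq:w}
w(\bar z)=w(z^*)\quad\text{for every }\bar z\in Z^*.
\end{equation}
Put $\xi=\bar z-z^*$ and $\eta_{rj}=\sum_k\delta_{jk}\xi_{rk}$, and let $d_j=\sum_r\theta_r\eta_{rj}=w_j(\bar z)-w_j(z^*)$. The link flows are constant on the segment $z^*+s\xi$, $0\le s\le1$. So $SW$ is affine on this segment, and every point of it is optimal. For $0<s<1$, the state of group $r$ alone can be moved in either of the directions $\pm\xi_r$. The first-order condition is
\[
\sum_j\Big(\theta_rc_j(y_j^*)+\big(w_j(z^*)+sd_j\big)c_j'(y_j^*)\Big)\eta_{rj}=0 .
\]
It holds for all such $s$, so $\sum_jd_jc_j'(y_j^*)\eta_{rj}=0$. Multiplying by $\theta_r$ and summing over $r$ gives $\sum_jc_j'(y_j^*)d_j^2=0$. Hence $d_j=0$ when $y_j^*>0$. When $y_j^*=0$, both values of $w_j$ are zero. This proves \eqref{eq:w}.

On a used link, $\bar c_j=(w_j(z^*)/y_j^*)c_j$. By \eqref{eq:w}, every $\bar z\in Z^*$ therefore generates the same toll $\hat\tau$ when taken as the target, with the same shares on unused links. Consequently $\bar z$ is a Lyapunov stable Nash equilibrium, and $\hat\tau(x(\bar z))=p(\bar z)$. There are no other equilibria, since $Z^{\hat\tau}=Z^*$. Finally, an interior trajectory has a limit point in $Z^*$ by (b). That point is Lyapunov stable, so the trajectory converges to it. The convergence of the tolls follows by continuity.
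\end{proof}

\begin{proof}[Proof of Observation \ref{obs:path}(a)]
We may assume that $K\ge2$. Each path then has a link that lies on no other path, so $y$ determines $x$. On all such links of path $k$ we can take $\hat\psi_{rj}=\psi_{rk}$, and the charges in \eqref{eq:linktoll} and \eqref{eq:pathtoll} agree there. The remaining links of a path lie on all paths. Hence $\tau_k(x)-\hat\tau_k(x)$ does not depend on $k$. The two tolls give the same equilibria, the same dynamics and the same left side in \eqref{eq:identity}. By Observation \ref{obs:main}, it remains to show that $Z^*=\{z^*\}$.

Suppose that $\bar z\in Z^*$ and $\xi=\bar z-z^*\ne0$. The midpoint $z$ of $\bar z$ and $z^*$ lies in $Z^*$ and is positive wherever $\xi$ is nonzero. Let $r$ have the highest VOT among the groups with $\xi_r\ne0$. There are two paths $k\ne\ell$ with $\xi_{rk}\ne0$ and $\xi_{r\ell}\ne0$. Name them so that $T_k\le T_\ell$, where $T_k=\sum_j\delta_{jk}c_j(y_j^*)$. Since $\sum_s\xi_{sk}=0$, some $s\ne r$ has $\xi_{sk}\ne0$, and $\theta_s<\theta_r$.

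Starting from $z$, move a small mass $\epsilon$ of group $r$ from $\ell$ to $k$, and the same mass of group $s$ from $k$ to $\ell$. Link flows do not change, and welfare changes by $\epsilon(\theta_r-\theta_s)(T_\ell-T_k)\ge0$. The new state is thus in $Z^*$. But $w_j$ has changed on a link that lies only on path $k$, which contradicts \eqref{eq:w}.
\end{proof}

For part (b) we first locate a small obstruction inside any network that is not parallel. By the paths of a subgraph we mean its simple paths from Home to Work.

\begin{lem}\label{lem:graph}
If $G$ is not parallel, it has a subgraph $G'$ of one of the following types.
\begin{enumerate}
\item[(A)] $G'$ has exactly three paths. Each has a link that lies on neither of the other two, and some link lies on exactly two of them.
\item[(B)] $G'$ consists of two pairs of parallel segments, one pair after the other, possibly with common links before, between and after them. It has exactly four paths.
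\end{enumerate}
\end{lem}
\begin{proof}
A \emph{bundle} is a subgraph that consists of an initial segment from Home to a node $u$, at least two branches from $u$ to a node $v$, and a final segment from $v$ to Work. These pieces share no nodes other than $u$ and $v$, and the initial and final segments may be trivial. The graph $G$ has at least two paths. Take one of them, and follow another from the point where it first leaves the former until it next meets it. This gives a bundle. Let $B$ be a bundle that is maximal under inclusion.

An \emph{ear} from $s$ to $t$ is a simple directed segment of $G$ whose distinct endpoints $s$ and $t$ lie in $B$, and which has no other node and no link in $B$. It is \emph{forward} if $s$ cannot be reached from $t$ within $B$. Since $G$ is not parallel, some path $Q$ is not contained in $B$, and so $Q$ contains an ear.

Suppose that the first ear of $Q$, from $s$ to $t$, is not forward. Then $t$ precedes $s$ in $B$, but $t$ is not on the part of $Q$ from Home to $s$, which lies in $B$. This is possible only if $s$ is $v$ or a later node. So $Q$ visits $u$ before its first ear. Symmetrically, if the last ear is not forward, $Q$ visits $u$ at or after the end of that ear. Since $Q$ is simple, at least one of these two ears is forward.

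Fix a forward ear from $s$ to $t$. By maximality, $(s,t)\ne(u,v)$. Delete all but two branches of $B$, keeping $s$ and $t$, and add the ear. The resulting graph $G'$ is acyclic. If $s$ is $v$ or a later node, the ear bypasses part of the final segment, and $G'$ is of type (B). The same holds if $t$ is $u$ or an earlier node.

In the remaining case exactly one path of $G'$ uses the ear, and this third path contains neither branch in full. So each of the three paths has a link of its own. If no link lay on exactly two paths, the third path would contain the initial and final segments and no link of either branch. This would force $(s,t)=(u,v)$. Hence $G'$ is of type (A).
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:path}(b)]
Take $G'$ from Lemma \ref{lem:graph}. Call a path of $G$ \emph{extra} if it is not a path of $G'$. Every extra path has a link outside $G'$. With linear costs,
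\begin{equation}\label{eq:lin}
C^\tau_{rk}(x)=\sum_j\delta_{jk}a_j\sum_\ell\delta_{j\ell}(\theta_r+D_\ell)x_\ell,
\end{equation}
and each $D_\ell$ lies between the smallest and the largest VOT. Along interior trajectories,
\begin{equation}\label{eq:ratio}
\frac{d}{dt}\ln\frac{z_{rk}}{z_{r\ell}}=C^\tau_{r\ell}-C^\tau_{rk}.
\end{equation}
The games below depend on a parameter $\epsilon>0$, which is eventually fixed at a small value. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\epsilon\to0$ and are uniform over targets and over shares on unused paths.

\medskip\noindent\emph{Type (A).}
Number the paths of $G'$ as $1,2,3$, so that some link $e^0$ lies on paths 1 and 2 but not on path 3. For $k=1,2,3$, let $e^k$ lie on path $k$ and on neither of the other two. Give $e^0,e^1,e^2,e^3$ the slopes $1,\ 1/\epsilon,\ 9,\ \epsilon$, respectively. Give the other links of $G'$ the slope $\epsilon^6$, and the links outside $G'$ the slope $\epsilon^{-9}$. The groups are
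\[
(\theta_1,m_1)=(1,2),\qquad(\theta_2,m_2)=(23,1/\epsilon),\qquad(\theta_3,m_3)=(12/\epsilon^2,\epsilon^2).
\]
Let $m=\sum_rm_r$ and $\Omega=\sum_r\theta_rm_r$, so that $\epsilon m\to1$ and $\epsilon\Omega\to23$.

\smallskip\noindent\emph{Step 1: at every optimum, $x_2^*=0.6+o(1)$, $D_2=1+o(1)$ and $D_3=23+o(1)$.}

Write $\omega_k=\sum_r\theta_rz_{rk}$, $x_0=x_1+x_2$ and $\omega_0=\omega_1+\omega_2$. Consider the state with group 3 on path 1, mass $0.6$ of group 1 on path 2, and everyone else on path 3. Its total cost is
\[
\epsilon m\Omega+0.6\times12.6+9\times0.36-23\times0.6-12.6+o(1)=\epsilon m\Omega-15.6+o(1).
\]
The cost of an optimum is no larger, and so it is $O(1/\epsilon)$. Since all VOTs are at least one, a link outside $G'$ contributes at least $\epsilon^{-9}y_j^2$ to this cost. At an optimum, each extra path therefore has $x_k=O(\epsilon^4)$ and $\omega_k=O(\epsilon^2)$. It follows that $\epsilon x_3\omega_3\ge\epsilon(m-x_0)(\Omega-\omega_0)-o(1)$. Counting only the links $e^0,\dots,e^3$, we obtain
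\begin{equation}\label{eq:opt}
x_0\omega_0+\frac{x_1\omega_1}{\epsilon}+9x_2\omega_2-\epsilon\Omega x_0-\epsilon m\,\omega_0\le-15.6+o(1).
\end{equation}
Because $\theta_3m_3=12$, we have $x_k\le\omega_k\le23x_k+12$ for $k=0,1,2$. Hence \eqref{eq:opt} implies that $x_0$ and $\omega_0$ are bounded and that $x_1^2=O(\epsilon)$.

Let $(h,\alpha,\beta)$ be any limit point of $(x_2,\omega_1,\omega_2)$ along optima as $\epsilon\to0$. Then $0\le\alpha\le12$, $\beta\ge h\ge0$, $\alpha+\beta\le23h+12$, and
\[
F:=(h-1)\alpha+(10h-1)\beta-23h\le-15.6 .
\]
If $h\le0.1$, then
\[
F=(10h-1)(\alpha+\beta)-9h\alpha-23h\ge230h^2-34h-12\ge-15.4,
\]
which is impossible. If $h\ge1$, then $F\ge10h^2-24h\ge-14.4$, which is also impossible. So $0.1<h<1$, and
\[
F\ge10(h-0.6)^2-15.6+(10h-1)(\beta-h).
\]
This forces $h=\beta=0.6$, so $D_2=\omega_2/x_2\to1$. Moreover, $\epsilon x_3\to1$ and $\epsilon\omega_3\to23$, so $D_3\to23$.

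\smallskip\noindent\emph{Step 2: a forward invariant set on which $x_2\ge1$.}

Let $\rho_{rk}=z_{rk}/z_{r3}$. Let $U$ be the nonempty open set of interior states that satisfy
\begin{gather*}
\tfrac{11}{9}<\rho_{12}<\tfrac{13}{7},\qquad \rho_{22}<\epsilon^2,\qquad\rho_{31}<\epsilon,\qquad\rho_{32}<\epsilon,\\
D_1m_r\rho_{r1}<200\epsilon\ \ (r=1,2),\qquad\rho_{rk}<\epsilon^6\ \ (\text{all $r$ and all extra $k$}).
\end{gather*}
Recall that $1\le D_1\le12/\epsilon^2$. For small $\epsilon$, uniformly on the closure of $U$, we have
\[
z_{r3}\ge\frac{m_r}{3},\qquad D_1x_1=O(\epsilon),\qquad x_2=\frac{2\rho_{12}}{1+\rho_{12}}+o(1),\qquad\epsilon x_3=1+o(1).
\]
In particular, $1.1-o(1)\le x_2\le1.3+o(1)$. The extra paths carry flow $O(\epsilon^5)$, and so they add $O(\epsilon^2)$ to \eqref{eq:lin} for $k=1,2,3$. The links of slope $\epsilon^6$ add $O(\epsilon^3)$. By Step 1,
\begin{gather*}
C^\tau_{12}=20x_2+o(1),\qquad C^\tau_{13}=24+o(1),\\
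C^\tau_{23}=46+o(1),\qquad C^\tau_{33}=(1+o(1))\theta_3 .
\end{gather*}
We use \eqref{eq:ratio} to check that, for small $\epsilon$, any ratio that reaches its bound is moving strictly inward.
\begin{itemize}
\item If $\rho_{12}=\frac{11}9$, then $C^\tau_{12}=22+o(1)<C^\tau_{13}$. If $\rho_{12}=\frac{13}7$, then $C^\tau_{12}=26+o(1)>C^\tau_{13}$.
\item We always have $C^\tau_{22}\ge230x_2>C^\tau_{23}$.
\item Because of link $e^0$, both $C^\tau_{31}$ and $C^\tau_{32}$ are at least $\theta_3x_2>C^\tau_{33}$.
\item If $D_1m_r\rho_{r1}=200\epsilon$ with $r\in\{1,2\}$, then $C^\tau_{r1}\ge D_1z_{r1}/\epsilon\ge200/3>C^\tau_{r3}$.
\item If $\rho_{rk}=\epsilon^6$ for an extra path $k$, then $C^\tau_{rk}\ge\epsilon^{-9}\theta_rz_{rk}\ge\frac23\epsilon^{-3}>C^\tau_{r3}$, since $\theta_rm_r\ge2$.
\end{itemize}
Thus a trajectory that starts in $U$ has no first exit time. It satisfies $x_2(t)\ge1$ for all $t$. By Step 1, the compact set $\{z\in Z:x_2\ge1\}$ contains no optimum, so welfare stays bounded away from its maximum.

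\medskip\noindent\emph{Type (B).}
Denote by $ij$ the path of $G'$ that takes segment $i$ of the first pair and segment $j$ of the second, where $i,j\in\{1,2\}$. Write $i'=3-i$ and $j'=3-j$. Give slope $1$ to one link in each of the four segments, slope $\epsilon$ to the other links of $G'$, and slope $1/\epsilon$ to the links outside $G'$. The groups are $(\theta_1,m_1)=(\frac12,\frac12)$ and $(\theta_2,m_2)=(\frac32,\frac12)$.

\smallskip\noindent\emph{Step 1: the optima.}

Consider first the limit game, which has only the four paths and the four links of slope one. In either pair, let $h\le\frac12$ be the smaller of the two flows, and let $\omega\le\frac32h$ be the corresponding VOT-weighted flow. The cost of the pair is
\[
h\omega+(1-h)(1-\omega)=2(h-\tfrac12)(\omega-\tfrac12)+\tfrac12 .
\]
It is minimized exactly when $h=\frac5{12}$ and $\omega=\frac32h$. The optima of the limit game therefore form four disjoint families, indexed by $ij$. In family $ij$, group 1 uses only path $i'j'$, and
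\[
(z_{2,ij},\,z_{2,ij'},\,z_{2,i'j},\,z_{2,i'j'})=(\tfrac5{12}-q,\ q,\ q,\ \tfrac1{12}-q),\qquad0\le q\le\tfrac1{12}.
\]
For $\epsilon>0$, the optimal cost is at most that of the limit game plus $O(\epsilon)$. So the extra paths carry flow $O(\sqrt\epsilon)$ at any optimum, and every limit point of optima as $\epsilon\to0$ is an optimum of the limit game. Thus every optimum lies within $o(1)$ of one of the four families.

\smallskip\noindent\emph{Step 2: a conserved quantity.}

The costs \eqref{eq:lin} are sums over links, so $C^\tau_{2,11}+C^\tau_{2,22}=C^\tau_{2,12}+C^\tau_{2,21}$. By \eqref{eq:ratio}, each interior trajectory therefore satisfies
\begin{equation}\label{eq:chi}
z_{2,11}z_{2,22}=\chi\, z_{2,12}z_{2,21}
\end{equation}
for a constant $\chi>0$ that is set by the initial state. In family $ij$, this equation reads $(\frac5{12}-q)(\frac1{12}-q)=\chi^{\pm1}q^2$, with exponent $+1$ if $i=j$ and $-1$ otherwise. It selects exactly one state, whose parameter $q_{ij}(\chi)\in(0,\frac1{12})$ is continuous and strictly monotone in $\chi$. At states within $o(1)$ of the selected one, \eqref{eq:lin} gives, with $q=q_{ij}(\chi)$,
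\begin{align}
C^\tau_{2,ij}-C^\tau_{2,i'j'}&=2(\tfrac32+D_{ij})(\tfrac5{12}-q)-2(\tfrac32+D_{i'j'})(\tfrac7{12}-q)+o(1)\notag\\
&=2(\tfrac32+D_{ij})(\tfrac7{12}-q)\big(\varphi(q)-b_{ij}\big)+o(1),\label{eq:diff}
\end{align}
where
\[
\varphi(q)=\frac{5/12-q}{7/12-q},\qquad b_{ij}=\frac{3/2+D_{i'j'}}{3/2+D_{ij}}.
\]
The factor that multiplies $\varphi(q)-b_{ij}$ in \eqref{eq:diff} is at least $2$, and $\varphi$ is strictly decreasing.

\smallskip\noindent\emph{Step 3: the choice of initial states.}

Fix five disjoint compact intervals of positive length in $(0,\infty)$. There is a $\mu>0$, independent of $\epsilon$, such that for each $ij$ their five images under $\varphi\circ q_{ij}$ are more than $2\mu$ apart. Each of the four numbers $b_{ij}$ is within $\mu$ of at most one of its five images. Hence one of the intervals, say $I$, satisfies
\[
|\varphi(q_{ij}(\chi))-b_{ij}|\ge\mu\qquad\text{for all $\chi\in I$ and all $ij$}.
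\]
Take an interior initial state whose $\chi$ is in the interior of $I$. Such states form a nonempty open set.

Suppose that $SW(z(t))\to SW(z^*)$. The set of limit points of the trajectory is connected, and it consists of optima that satisfy \eqref{eq:chi}. By Step 1 and the compactness of the five intervals, for small $\epsilon$ this set lies within $o(1)$ of the selected state of a single family $ij$, uniformly in $\chi$. By \eqref{eq:diff}, for all large $t$ the difference $C^\tau_{2,ij}-C^\tau_{2,i'j'}$ has a constant sign and absolute value at least $\mu$. By \eqref{eq:ratio}, $\ln(z_{2,ij}/z_{2,i'j'})$ diverges. But these two masses stay near $\frac5{12}-q_{ij}(\chi)$ and $\frac1{12}-q_{ij}(\chi)$, which are bounded away from zero on the five intervals. This is a contradiction.
\end{proof}

\end{document}
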